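# The Number of Passes Needed by the Rough Estimator of the Expected Gradient Outerproduct

Claude

*Autonomous unpublished manuscript*

## Abstract

Trivedi, Wang, Kpotufe and Shakhnarovich estimate the expected gradient outerproduct (EGOP) by finite differences of a kernel smoother, and use the estimate as a metric for regression. We ask how much this can gain, in one pass or in many. We assume Gaussian noise, an input density bounded above and below on a ball of $\mathbb R^d$, and a regression function with Lipschitz gradient that depends nondegenerately on $k<d$ linear features. Each pass uses the boxcar kernel, windows that are not too small, and steps that are short but at least twice the bandwidth.

We construct one distribution on which $r$ such passes, however tuned, leave a squared error of at least $n^{-\alpha_r}$ up to logarithms, where
$$\alpha_r=\frac{2}{k+2}\left(1-\Big(\frac{d-k}{d+2}\Big)^{r+1}\right).$$
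We also show that $r+1$ passes attain this rate throughout the model. Hence one pass less than doubles the Euclidean exponent, and $(1+o(1))\ln\ln n/\ln\frac{d+2}{d-k}$ passes are necessary and sufficient to come within logarithms of $n^{-2/(k+2)}$. With local linear slopes in place of finite differences, $3+\log_2\frac{d+4}{k+4}$ passes suffice.

## 1 INTRODUCTION

In nonparametric regression on $\mathbb R^d$, a kernel smoother estimates a Lipschitz function $f$ with squared error of order $n^{-2/(d+2)}$. If $f$ varies only along a known $k$-dimensional subspace, the same smoother achieves the *oracle rate* $n^{-2/(k+2)}$. An unknown subspace can be sought as the column space of the EGOP,
$$\mathbb E_X\big(\nabla f(X)\nabla f(X)^\top\big).$$

Trivedi et al. [10] proposed a cheap way to use this fact. They take finite differences of a kernel smoother, average their outerproducts, and smooth again in the resulting metric. They prove that this rough estimate is consistent, and their experiments suggest that it predicts about as well as the more expensive estimate from local linear regression. Consistency, however, does not say how much of the gap between the two rates is closed. Nor does it say what is gained by repeating the procedure on the transformed data.

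We answer both questions for the boxcar kernel, under the tuning conditions and the model of Section 3. Put $q=(d-k)/(d+2)$. On one fixed distribution, $r$ passes cannot achieve an exponent above
$$\alpha_r=\frac{2}{d+2}\,(1+q+\dots+q^r)=\frac{2}{k+2}\,(1-q^{r+1}).$$
This holds even if all parameters are chosen with knowledge of the sample and of $f$. When $k=1$, the function $f$ in the example is affine. Conversely, $r+1$ passes achieve $\alpha_r$ throughout the model.

The obstruction is that the smoother's error is differenced together with the signal. On our example this error enters every eigenvalue of the estimated EGOP, so an inaccurate smoother cannot produce a very anisotropic metric. Each pass then adds less than $2/(d+2)$ to the exponent. Local linear slopes are free of the bias responsible for this. For $d=50$ and $k=1$, the rough estimator needs at least 38 passes to reach nine tenths of the oracle exponent, while six local linear passes reach all of it.

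The lower bound concerns the use of the EGOP that [10] emphasizes, namely weighting directions by the estimate. It does not cover projection onto leading eigenvectors. For arbitrary uses of the smoother we obtain the same exponents in a weaker sense, with the smoother's errors chosen adversarially (Section 5.2). The density in our example is continuous but oscillates at all scales, as the assumptions of [10] allow. We do not claim the bound for smoother densities.

Section 2 reviews earlier work, and Section 3 describes the procedure and the model. Section 4 proves the main result, and Section 5 treats alternatives.

## 2 SUMMARY OF RELEVANT WORK

The estimator studied here is that of [10], which Kuzborskij and Cesa-Bianchi [8] later used for online regression.

The closest earlier work is the structure-adaptive method of Hristache, Juditsky, Polzehl and Spokoiny [4, 5], developed further in [2]; see also [11]. It alternates between local linear gradient estimates and increasingly elongated windows, over order $\ln n$ iterations, to estimate the subspace. Our upper bounds borrow from it the idea of an induction on the shape of the window. Theorem 2 is a variant of that scheme with a faster schedule. That kernel smoothers have a design-dependent bias which local linear fits avoid is classical [3].

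Iterated gradient outerproducts also drive the recursive feature machines of [9]. Zhu et al. [13] prove subspace recovery from kernel ridge regression and study the first metric update. Kokot et al. [7] iterate a localized EGOP. Yuan et al. [12] estimate the subspace at the parametric rate when the input density is known.

These are positive results. We know of no earlier lower bound on the number of passes, and of no rate for the iterated estimator of [10].

## 3 SETUP AND DEFINITIONS

Let $B$ be the closed unit ball of $\mathbb R^d$, and let $|S|$ denote volume, normalized so that $|B|=1$. We observe $n$ i.i.d. pairs $(X_i,Y_i)$ with input marginal $\mu$. We write $\mathbb E_n$ for the sample average, $\operatorname{avg}$ for a uniform average over a set, $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm, and $L=\ln n$.

Constants $c,C>0$ depend only on $d$ and on the constants $\tau,\gamma$ below. Throughout, $n$ exceeds a threshold depending on the same quantities. None of these depends on the number of passes.

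### 3.1 ESTIMATING THE METRIC

A *window* of a positive definite matrix $M$ is a set $W=\{z:z^\top Mz<h^2\}$. Put
$$W'=W\cap2B,\qquad N=n|W'|.$$
The smoother $\hat f_W(x)$ is the mean of the $Y_i$ with $X_i\in x+W$, or $0$ if there are none.

A *pass* takes a metric $M=\sum_j m_ju_ju_j^\top$, with orthonormal $u_j$, and parameters $h,t>0$ and $\lambda\ge0$. With $t_j=t/\sqrt{m_j}$, it computes
$$\hat\nabla(x)=\sum_{j=1}^d\frac{\hat f_W(x+t_ju_j)-\hat f_W(x-t_ju_j)}{2t_j}\,u_j$$
if each of the $2d$ sets $x\pm t_ju_j+W$ contains at least $N/4$ inputs. We then say that the *gate* at $x$ is open. Otherwise $\hat\nabla(x)=0$. The new metric is $\hat G+\lambda I$, where $\hat G=\mathbb E_n\hat\nabla(X)\hat\nabla(X)^\top$.

Apart from the gate and the optional ridge, this is the estimator of [10], applied to inputs transformed as in [10] and expressed in the original coordinates.

**Definition 1** (Admissible pass). *A pass is admissible if $N\ge L^2$, $t\ge2h$, and $\max_jt_j\le\tau$.*

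For $M=I$ and large $n$, these conditions follow from those under which [10] proves consistency.

An *$r$-pass estimate* starts from $M=I$ and makes at most $r$ admissible passes on the same sample. It returns $\hat f_W$ for a window of the last metric. This final bandwidth is unrestricted.

### 3.2 DISTRIBUTIONAL QUANTITIES AND ASSUMPTIONS

**A1** (Noise). $Y=f(X)+\eta$, with $\eta$ standard Gaussian and independent of $X$.

**A2** (Marginal). $\mu$ has a density $p$ with respect to the uniform distribution on $B$, and $1/2\le p\le2$.

**A3** (Multi-index structure). $f(x)=f(Px)$ for an orthogonal projection $P$ of rank $k$. Moreover $|f|\le1$ on $B$, and on $\mathbb R^d$ the gradient of $f$ is 1-Lipschitz with norm at most 1.

**A4** (Nondegeneracy). $\int_{B/2}\nabla f\,\nabla f^\top d\mu\succeq\gamma P$.

The population smoother is $\bar f_W(x)=\mathbb E[f(X)\mid X\in x+W]$. The number of inputs in a set $S$ is $\nu(S)$.

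## 4 THE ERROR AFTER $r$ PASSES

**Theorem 1** (Main). *Let $1\le k<d$, and let $\tau,\gamma>0$ be smaller than a constant depending on $d$.*

*(i) There is a distribution satisfying A1–A4, independent of $n$, with $p$ continuous and $f$ infinitely differentiable (affine if $k=1$), such that the following holds with probability at least $1-1/n$. For every $r\ge0$, every $r$-pass estimate $\hat f$ satisfies*
$$\|\hat f-f\|_\mu^2\ge L^{-C}n^{-\alpha_r}.$$

*(ii) For every $r\ge0$ there is an $(r+1)$-pass estimate, with parameters depending only on $(n,d,k,\gamma,\tau,r)$, such that under A1–A4, with probability at least $1-1/n$,*
$$\|\hat f-f\|_\mu^2\le L^2n^{-\alpha_r}.$$
*For affine $f$, another such choice of parameters attains this bound in $r$ passes.*

*Proof.* Section 4.1 defines the distribution and a truncated elongation $\bar\rho(M)\ge1$, with $\bar\rho(I)=1$. Put $\Phi(\rho)=n^{1/(d+2)}\rho^q$. By Lemma 6, a pass replaces $\bar\rho$ by at most $L^4\Phi(\bar\rho)$. After at most $r$ passes we therefore have
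$$\bar\rho\le\big(L^4n^{1/(d+2)}\big)^{1+q+\dots+q^{r-1}},\qquad\text{so}\qquad\Phi(\bar\rho)\le L^{4/(1-q)}n^{\alpha_r/2}.$$
Lemma 7 gives $\|\hat f-f\|_\mu\ge cL^{-3}/\Phi(\bar\rho)$, which proves (i). Part (ii) is proved in Section 4.5. □

**Remark.** The event in (i) covers all tunings at once, including cross-validation over admissible parameters. Since $n^{-\alpha_r}=n^{-2/(k+2)}\exp\big(2q^{r+1}L/(k+2)\big)$, the least number of passes that guarantees error $L^3n^{-2/(k+2)}$ with probability $1-1/n$ is
$$\frac{\ln\ln n-\ln\ln\ln n}{\ln(1/q)}+O(1).$$

The main difficulty is that each window depends on the whole sample. We handle this by making every bound uniform over windows, starting with the following standard ones. Omitted proofs are in Appendix A.

**Lemma 1.** *Assume A1–A4. With probability at least $1-Cn^{-2}$, the following hold for all ellipsoids $E$ and all windows $W$.*

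*(a) $|\nu(S)-n\mu(S)|\le n\mu(S)/4+CL$ if $S$ is $E$ or its intersection with a slab.*

*(b) The projection of $(\eta_i)_{X_i\in E}$ onto the affine functions of $X_i$ has squared norm at most $CL$. In particular, the mean of these $\eta_i$ is at most $\sqrt{CL/\nu(E)}$ in absolute value.*

*(c) $|\hat f_W(x)-\bar f_W(x)|\le CL/\sqrt{n\mu(x+W)}$ for $x\in B$, and $\|\hat f_W-\bar f_W\|_\mu\le CL/\sqrt N$.*

*(d) $\mathbb E_n\mathbf 1_{B/2}\nabla f\,\nabla f^\top\succeq\gamma P/2$.*

By (a), the gate of an admissible pass is open throughout $B/2$.

### 4.1 THE DISTRIBUTION

Fix orthonormal vectors $\theta_1,\dots,\theta_k$, let $P$ project onto their span, and put $z_a=\theta_a/4$. Choose a smooth $g$ with bounded first and second derivatives such that $g(y)=\theta_a^\top y$ whenever $\|y-z_a\|\le1/8$. If $k=1$, take $g$ linear. Let
$$f(x)=\tfrac12+\kappa\,g(Px).$$
Here $\kappa>0$ is small enough that $1/4\le f\le3/4$ on $2B$ and the first two derivatives of $f$ have norm at most $1/4$.

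Let $\chi\ge0$ be smooth, even and supported in $B/32$, with $\chi(0)=1$. On $B$, define
$$p(x)=1+\sum_{a=1}^k\psi_a(x-z_a),\qquad\psi_a(x)=\epsilon\,\chi(x)\sum_{\ell\ge1}\frac{\sin(2^\ell\theta_a^\top x)}{\ell^2}.$$
The small constant $\epsilon=\epsilon(d)$ is fixed in Lemma 3. Each $\psi_a$ is odd, so $p$ is a density. Assumptions A2–A4 hold for small $\epsilon$ and $\gamma$. We use this distribution through Section 4.4.

Define the *width* of a window and the *elongation* of a metric by
$$w=\max_{a\le k}\sup_{z\in W'}\theta_a^\top z,\qquad\rho(M)^2=\frac{\|M^{-1}\|}{\max_{a\le k}\theta_a^\top M^{-1}\theta_a}.$$
Let $\bar\rho(M)=\min\{\rho(M),n^{1/(k+2)}\}$. Note that $w\ge c|W'|=cN/n$.

**Lemma 2.** *Every window of $M$ satisfies $w+N^{-1/2}\ge c/\Phi(\bar\rho(M))$.*

*Proof.* Write $\rho=\rho(M)$. If $W\subset2B$, its radius is $\rho w$. Otherwise $W'$ contains the dilate of $W$ of radius 2, so $\rho w\ge2$. In both cases $W'$ has radius at most $\min\{2,\rho w\}$. Hence
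$$N\le Cn\rho^{d-k}w^d\qquad\text{and}\qquad N\le Cnw^k.\tag{1}$$
These give $w+N^{-1/2}\ge c/\Phi(\rho)$ and $w+N^{-1/2}\ge cn^{-1/(k+2)}$ respectively. Finally, $n^{1/(k+2)}$ is the fixed point of $\Phi$. □

### 4.2 BOUNDING THE BIAS FROM BELOW

For a pass and a vector $v=\sum_jv_ju_j$, define
$$D_vF(x)=\sum_jv_j\frac{F(x+t_ju_j)-F(x-t_ju_j)}{2t_j},\qquad|v|_t^2=\sum_j\frac{v_j^2}{t_j^2}=\frac{v^\top Mv}{t^2}.$$
Thus $v^\top\hat\nabla=D_v\hat f_W$ wherever the gate is open. The next lemma says that the bias shows up in every direction $v$, including those along which $f$ is constant.

**Lemma 3** (Bias of differences). *For every admissible pass and every unit vector $v$,*
$$\int_{B/2}(D_v\bar f_W)^2d\mu\ge cw^2/L^4.$$

*Proof.* Here $W\subset\tau B/2$. Let $a$ attain the width, write $\theta=\theta_a$ and $\psi=\psi_a$, and move the origin to $z_a$. Put
$$b_0(x)=\operatorname*{avg}_{z\in W}\psi(x+z),\qquad b_1(x)=\operatorname*{avg}_{z\in W}(\theta^\top z)\psi(x+z),\qquad b=\frac{b_1}{1+b_0}.$$
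Since $W$ is symmetric, $\bar f_W(x)=f(x)+\kappa b(x)$ whenever $x+W\subset B/8$. For small $\tau$ it follows that $D_v\bar f_W=\kappa(\theta^\top v+D_vb)$ on $B/16$. This ball contains the support of $D_vb$, and $\int D_vb=0$. So it suffices to show that $\int(D_vb)^2\ge cw^2/L^4$. Until $\epsilon$ is chosen, constants depend only on $d$.

*The nonlinear part of $b$.* Let $\mathcal F$ be the Fourier transform. Put $S_1=\{\|\xi\|<2\}$, and $S_\ell=\{2^{\ell-1}\le\|\xi\|<2^\ell\}$ for $\ell\ge2$. For functions whose transform is a finite measure, define
$$\|F\|_*=\sup_\ell\ \ell^2\int_{S_\ell}|\mathcal FF|.$$
If $\xi+\xi'\in S_\ell$, then either the longer of $\xi,\xi'$ lies in some $S_m$ with $|m-\ell|\le1$, or both have length at least $2^\ell$. Since $(\sum_{m>\ell}m^{-2})^2\le\ell^{-2}$, this gives $\|FF'\|_*\le C\|F\|_*\|F'\|_*$. In particular $\|\psi\|_*\le C\epsilon$.

The functions $b_0$ and $b_1$ arise from $\psi$ through Fourier multipliers bounded by $1$ and $w$. Expanding $b-b_1=\sum_{m\ge1}b_1(-b_0)^m$, we obtain for small $\epsilon$
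$$\|b-b_1\|_*\le Cw\epsilon^2.\tag{2}$$

*The choice of frequency.* We have $\mathcal F(D_vb)=i\sigma\,\mathcal Fb$, where
$$\sigma(\xi)=\sum_jv_j\sin(t_ju_j^\top\xi)/t_j.$$
Pick $j$ with $|v_j|\ge d^{-1/2}$. The interval $(1/(4w),1/w]$ contains two consecutive powers of 2, and $\max\{|\cos\phi|,|\cos2\phi|\}\ge1/2$ for every $\phi$. So one of these powers, $\omega=2^\ell$, satisfies $|\cos(t_j\omega u_j^\top\theta)|\ge1/2$. Since $c/n\le w\le\tau$, we have $\ell\le CL$, and $\ell$ is large when $\tau$ is small.

Let $Z$ be the ball of radius $1/4$ about $\omega\theta$. On $Z$, the derivative of $\sigma$ along $u_j$ has absolute value at least $d^{-1/2}/4$. Hence $|\sigma|\ge c$ on a subset $Z'$ containing half the volume of $Z$.

*The linear part of $b$.* On $Z$, the frequency $\omega\theta$ contributes at least $c\epsilon\ell^{-2}$ to $|\mathcal F\psi|$. All other frequencies $\pm2^m\theta$ are at distance at least $\omega/4$ from $Z$. By the decay of $\mathcal F\chi$, they contribute at most $C\epsilon2^{-\ell}$ in total. So $|\mathcal F\psi|\ge c\epsilon\ell^{-2}$ on $Z$.

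The multiplier of $b_1$ has modulus $|\operatorname{avg}_W(\theta^\top z)\sin(\xi^\top z)|$. At $\xi=\omega\theta$, this is at least
$$\frac\omega2\operatorname*{avg}_W(\theta^\top z)^2=\frac{\omega w^2}{2(d+2)}\ge\frac{w}{8(d+2)}.$$
It varies by at most $w\tau$ over $Z$. Thus $|\mathcal Fb_1|\ge c\epsilon w\ell^{-2}$ on $Z$ for small $\tau$, and (2) gives
$$\int_{Z'}|\mathcal Fb|\ge(c\epsilon-C\epsilon^2)\,w\ell^{-2}.$$
Fix $\epsilon$ so that the bracket is positive. Cauchy–Schwarz on $Z'$ and Plancherel's identity finish the proof. □

The final prediction needs a similar bound, for windows of any radius.

**Lemma 4** (Bias of the smoother). *Every window with $N\ge1$ satisfies $\|\bar f_W-f\|_\mu\ge cw/L^2$.*

### 4.3 BOUNDING THE NOISE FROM BELOW

Write $\|F\|_n^2=\mathbb E_n\mathbf 1_{B/2}F^2$ and $N^+=\max\{N,L^2\}$.

**Lemma 5.** *With probability at least $1-Cn^{-2}$, the following hold.*

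*(a) For all admissible passes with $N\le n/L^2$ and all $v$, $\ \|D_v\hat f_W\|_n\ge c|v|_t/\sqrt N$.*

*(b) For all windows with $N\le n/L^2$, $\ \|\hat f_W-f\|_\mu\ge c/\sqrt{N^+}$.*

*(c) For all admissible passes and all $v$,*
$$\int_{B/2}(D_v\bar f_W)^2d\mu\le2\|D_v\bar f_W\|_n^2+C|v|_t^2L/n.$$

*Proof.* We use Janson's inequality [6]: a sum of $m$ indicators with a dependency graph of maximum degree $\Delta$ exceeds its mean by $s$ with probability at most $\exp\big(-2s^2/((\Delta+1)m)\big)$.

(a) Condition on inputs satisfying Lemma 1(a). Fix a pass and a unit vector $y$. For each of the at least $cn$ inputs in $B/2$, put
$$Z_i=\sum_jy_j\big(\hat f_W(X_i+t_ju_j)-\hat f_W(X_i-t_ju_j)\big).$$
The $2d$ windows involved are disjoint because $t\ge2h$, and each holds between $N/4$ and $CN$ inputs. So $Z_i$ is Gaussian with variance at least $c/N$. For a small $c_0$, and whatever its mean, $\mathbb P(|Z_i|\le c_0/\sqrt N)\le1/4$.

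The variables $Z_i$ and $Z_l$ share a label only if $X_l-X_i$ lies in one of $4d^2$ translates of $2W$. The dependency graph thus has degree at most $CN$. By Janson's inequality, at least half of the $|Z_i|$ exceed $c_0/\sqrt N$, except with probability $e^{-cn/N}\le e^{-cL^2}$.

The $Z_i$ depend on the pass only through the $2dn^2$ relations $X_l\in X_i\pm t_ju_j+W$. Each relation is a linear inequality in boundedly many monomials of $M/h^2$ and the vectors $t_ju_j$. There are therefore at most $n^C$ patterns of relations. Take a union bound over the patterns, the dyadic range of $N$, and a $1/n$-net of vectors $y$. Since $|\hat f_W|\le C\sqrt L$ by Lemma 1(b), passing to the net changes $Z_i$ by $o(N^{-1/2})$. The choice $y_j=v_j/(t_j|v|_t)$ gives (a).

(b) Draw an independent copy $(X_i')$ of the inputs, and condition on both satisfying Lemma 1(a). Put $Z_i=\hat f_W(X_i')-f(X_i')$. If the window at $X_i'$ is empty, then $|Z_i|\ge1/4$. Otherwise $Z_i$ is Gaussian with variance at least $c/N^+$. The dependency graph has degree at most $CN^+$.

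The argument of (a) now gives $n^{-1}\sum_iZ_i^2\ge c/N^+$ for all the windows in question, except with total probability $Cn^{-2}$. By Markov's inequality, outside a set of original samples of probability $2Cn^{-2}$, this event has conditional probability at least $1/2$. Taking the expectation over $(X_i')$ gives (b).

(c) The function $F=D_v\bar f_W/|v|_t$ is bounded by $C$ on $B/2$. It is determined by the bounded parameters $(t_ju_j)_j$, $h/t$ and $y$. Changing these by $s$ changes each window by a set of volume at most $Cs$, and each window has mass at least $1/n$. So $F$ changes by at most $Cns$ on $B/2$. Apply the multiplicative Chernoff bound to $\mathbf 1_{B/2}F^2$ on an $n^{-2}$-net of admissible parameters, which has at most $n^C$ points. □

### 4.4 FINAL LOWER BOUNDS

We now work on the events of Lemmas 1 and 5, which together have probability at least $1-1/n$.

**Lemma 6.** *For every admissible pass from $M$, the matrix $\hat G$ is positive definite and*
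$$\bar\rho(\hat G+\lambda I)\le L^4\Phi(\bar\rho(M)).$$

*Proof.* Let $v$ be a unit vector. The gate is open on $B/2$, so $v^\top\hat Gv\ge\|D_v\hat f_W\|_n^2$. Lemmas 3, 5(c) and 1(c) give
$$cw/L^2\le\|D_v\hat f_W\|_n+CL|v|_t/\sqrt N.$$
If $N\le n/L^2$, Lemma 5(a) bounds the last term by $CL\|D_v\hat f_W\|_n$. If $N>n/L^2$, every semiaxis of $W$ is at least $c/L^2$, and hence so are $w$ and all $t_j$. The last term is then at most $CL^4/\sqrt n=o(w/L^2)$. In both cases
$$\|D_v\hat f_W\|_n\ge cL^{-3}\big(w+|v|_t/\sqrt N\big).$$
With $T=\max_jt_j\le1$, this yields
$$\lambda_{\min}(\hat G)^{1/2}\ge cL^{-3}\Big(w+\frac1{T\sqrt N}\Big).\tag{3}$$

Next let $\rho=\rho(M)$. The ellipsoid $\{z^\top Mz\le t^2\}$ has radius $T$ and width $T/\rho$, and it contains $W$ and all the steps. By Lemma 1(b), at an open gate every numerator in $\hat\nabla$ is bounded in absolute value by
$$K=C\big(T/\rho+\sqrt{L/N}\big).$$
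Cauchy–Schwarz gives $\hat G\preceq dK^2M/t^2$. Inverting,
$$\max_a\theta_a^\top\hat G^{-1}\theta_a\ge\frac{(T/\rho)^2}{dK^2}.\tag{4}$$
Combining (3), (4) and Lemma 2, we get
$$\rho(\hat G)\le CL^3\,\frac{1+\rho\sqrt L/(T\sqrt N)}{w+1/(T\sqrt N)}\le CL^{7/2}\big(\Phi(\bar\rho(M))+\rho\big).$$

A ridge cannot increase elongation. Indeed, for any metric,
$$\rho(M)^{-2}=\max_a\sum_j(\theta_a^\top u_j)^2\,m_{\min}/m_j,$$
and adding $\lambda I$ decreases none of these ratios.

If $\rho\le n^{1/(k+2)}$, then $\rho\le\Phi(\rho)$ and the claim follows. Otherwise $\Phi(\bar\rho(M))=n^{1/(k+2)}$ and the claim is immediate. □

**Remark.** The proof uses only two properties of the gate: it is open on $B/2$, and every window used holds at least $cN$ inputs. In the first pass, the coordinatewise gate of [10], with a fixed confidence parameter, has both. For the second property, note that this gate opens only if the half-radius ball meets $B$, and apply Lemma 1(a). So Theorem 1(i) with $r=1$ also covers the boxcar EGOP estimate exactly as defined in [10].

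**Lemma 7.** *Every window of every metric $M$ satisfies $\|\hat f_W-f\|_\mu\ge cL^{-3}/\Phi(\bar\rho(M))$.*

*Proof.* If $N<L^2$, use Lemma 5(b). Otherwise Lemmas 4 and 1(c) give
$$cw/L^2\le\|\hat f_W-f\|_\mu+CL/\sqrt N.$$
For $N\le n/L^2$, Lemma 5(b) bounds the last term by $CL\|\hat f_W-f\|_\mu$. For $N>n/L^2$, it is $o(w/L^2)$. Hence $\|\hat f_W-f\|_\mu\ge cL^{-3}(w+N^{-1/2})$, and Lemma 2 applies. □

### 4.5 THE MATCHING UPPER BOUND

Consider any distribution satisfying A1–A4, on the event of Lemma 1. For $0<\delta\le1$, call $M$ *$\delta$-accurate* if
$$\tfrac\gamma8(P+\delta^2I)\preceq M\preceq3(P+\delta^2I).$$
The identity is 1-accurate.

If $M$ is $\delta$-accurate and $z^\top Mz\le h^2$, then $\|Pz\|\le Ch$ and $\|z\|\le Ch/\delta$. Fix $c_1\le1$ such that $h\le c_1\delta$ forces $\|z\|\le\tau$. For such $h$,
$$N\ge cnh^d\delta^{-(d-k)}.\tag{5}$$

**Lemma 8.** *Let $M$ be $\delta$-accurate. Suppose that the gate is open on $B/2$, and that $\|M^{-1/2}(\hat\nabla-\nabla f)\|\le e$ wherever it is open. If $\sqrt{24/\gamma}\,e\delta\le\delta'\le\delta$, then $\hat G+\delta'^2I$ is $\delta'$-accurate.*

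*Proof.* Let $G$ and $\mathcal E$ be the sample averages of the outerproducts of $\nabla f$ and of $\hat\nabla-\nabla f$, with closed gates contributing zero. Then $\gamma P/2\preceq G\preceq P$, and
$$\mathcal E\preceq e^2M\preceq\tfrac\gamma8(P+\delta'^2I).$$
The claim follows from $G/2-\mathcal E\preceq\hat G\preceq2G+2\mathcal E$. □

Put $s=(L/n)^{1/(d+2)}$ and $h(\delta)=s\delta^q$. The fixed point of this map is $\delta_*=(L/n)^{1/(k+2)}$.

**Lemma 9.** *If $M$ is $\delta$-accurate and $\delta\ge\delta_*$, the bandwidth $c_1h(\delta)$ gives $\|\hat f_W-f\|_\mu^2\le CLh(\delta)^2$.*

*Proof.* Since $h(\delta)\le\delta$, (5) gives $N\ge cL/h(\delta)^2$. Also $|\bar f_W-f|\le Ch(\delta)$. Apply Lemma 1(c). □

*Proof of Theorem 1(ii).* Run a pass from a $\delta$-accurate metric with $h=h(\delta)$ and $2h\le t\le c_1\delta$. By (5), $N\ge cL/h^2\ge L^2$, so the pass is admissible. At an open gate, Lemma 1(b) puts each smoothed value within $Ch$ of the value of $f$. Taylor's formula for $f$ along a step has remainder at most $\|t_jPu_j\|^2\le Ct^2$. So Lemma 8 applies with
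$$e=C(h/t+t).\tag{6}$$

In the first pass take $t=\sqrt s$, which gives accuracy $\delta_1=C\sqrt s$. In later passes take $t=c_1\delta$ and $\delta'=C_1(h(\delta)+\delta^2)$, with $C_1\ge2/c_1$ large enough for Lemma 8. If $\delta'\le\delta$, then $t\ge2h$, and we run the pass with ridge $\delta'^2$. Otherwise we skip it and keep $\delta$.

The resulting $\delta_j$ are nonincreasing and at least $\delta_*$, and $\delta_2\le Cs$. For $\delta\le Cs$ we have $\delta^2\le Ch(\delta)$, so $\delta_{j+1}\le Cs\delta_j^q$ for $j\ge2$. As $\sum_jq^j<\infty$, the accumulated constants stay bounded, and
$$h(\delta_{r+1})^2\le Cs^{2(1+q+\dots+q^r)}=C(L/n)^{\alpha_r}.$$
Lemma 9 and $\alpha_r\le2/3$ give the claim.

If $f$ is affine, the term $t$ is absent from (6). We may then use $t=c_1\delta$ and $\delta'=C_1h(\delta)$ from the start, which saves one pass. □

## 5 COMPARISON WITH ALTERNATIVES

### 5.1 LOCAL LINEAR REGRESSION

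In a *local linear pass*, $\hat\nabla(x)$ is the slope of the least squares affine fit on $x+W$. The gate is open when this set holds at least $N/4$ inputs. Everything else, including the final kernel smoother, is unchanged.

**Theorem 2.** *Assume A1–A4. With parameters depending only on $(n,d,k,\gamma,\tau)$, at most $3+\log_2\frac{d+4}{k+4}$ local linear passes give $\|\hat f-f\|_\mu^2\le L^2n^{-2/(k+2)}$, with probability at least $1-1/n$.*

*Proof.* Let $M$ be $\delta$-accurate, with $h\le c_1\delta$ and $N\ge L^2$. The gate is open on $B/2$. At an open gate, map $x+W$ onto the unit ball. Let $\phi(y)=\phi_0+\phi_1^\top y$ be the fit minus the first-order Taylor polynomial of $f$ at $x$. Then $\phi_1=hM^{-1/2}(\hat\nabla(x)-\nabla f(x))$.

On the inputs in the window, $\phi$ is the projection of the noise plus a remainder bounded by $Ch^2$. So Lemma 1 gives $\sum\phi^2\le C(Nh^4+L)$. For small $c$, the slab $\{|\phi|<c\|\phi_1\|\}$ holds at most $N/8$ of these inputs, by Lemma 1(a). So $\sum\phi^2\ge cN\|\phi_1\|^2$, and Lemma 8 applies with
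$$e=C\big(h+h^{-1}\sqrt{L/N}\big).$$

A first pass with $h=(L/n)^{1/(d+4)}$ gives accuracy $Ch$. Put $\delta_\circ=(L/n)^{1/(k+4)}$. While $\delta\ge\delta_\circ$, the choice $h=c_1\delta$ gives $e\le C\delta$ by (5), so any $\delta'\in[C\delta^2,\delta]$ is attainable.

Taking $\delta'=\max\{C\delta^2,\delta_\circ\}$, we reach $\delta_\circ$ after $m$ further passes, where $m$ is the least integer with $2^m>(d+4)/(k+4)$. Since $C\delta_\circ^2\le\delta_*\le\delta_\circ$, one more pass reaches $\delta_*$. Now apply Lemma 9. □

### 5.2 OTHER USES OF THE SMOOTHER

One could also project onto leading eigenvectors, or take longer steps. No such change improves the exponents if all it uses about the smoother is the size of its error.

**Proposition 1.** *Let $\gamma$ be as in Theorem 1. Suppose a deterministic learner names $r+1$ arbitrary windows in sequence, and then outputs a function $F$. For each window it receives only a function that is within*
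$$\sup_{z\in W'}\|Pz\|+N^{-1/2}$$
*of $f$, uniformly on $B$. With $\mu$ uniform, there are valid answers and an $f$ satisfying A3–A4 for which $\|F-f\|_\mu^2\ge cn^{-\alpha_r}$.*

The answers here are adversarial. The proposition therefore leaves room for methods that exploit cancellation in the actual errors of the smoother.

## References

[1] S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 2005.

[2] A. Dalalyan, A. Juditsky, and V. Spokoiny. A new algorithm for estimating the effective dimension-reduction subspace. *Journal of Machine Learning Research*, 9, 2008.

[3] J. Fan. Design-adaptive nonparametric regression. *Journal of the American Statistical Association*, 87, 1992.

[4] M. Hristache, A. Juditsky, J. Polzehl, and V. Spokoiny. Structure adaptive approach for dimension reduction. *Annals of Statistics*, 29, 2001.

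[5] M. Hristache, A. Juditsky, and V. Spokoiny. Direct estimation of the index coefficient in a single-index model. *Annals of Statistics*, 29, 2001.

[6] S. Janson. Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms*, 24, 2004.

[7] A. Kokot, A. Hemmady, V. Thiyageswaran, and M. Meila. Local EGOP for continuous index learning. arXiv:2601.07061, 2026.

[8] I. Kuzborskij and N. Cesa-Bianchi. Nonparametric online regression while learning the metric. In *NIPS*, 2017.

[9] A. Radhakrishnan, D. Beaglehole, P. Pandit, and M. Belkin. Mechanism for feature learning in neural networks and backpropagation-free machine learning models. *Science*, 383, 2024.

[10] S. Trivedi, J. Wang, S. Kpotufe, and G. Shakhnarovich. A consistent estimator of the expected gradient outerproduct. In *UAI*, 2014.

[11] Y. Xia, H. Tong, W. K. Li, and L.-X. Zhu. An adaptive estimation of dimension reduction space. *Journal of the Royal Statistical Society B*, 64, 2002.

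[12] G. Yuan, M. Xu, S. Kpotufe, and D. Hsu. Efficient estimation of the central mean subspace via smoothed gradient outer products. arXiv:2312.15469, 2023.

[13] L. Zhu, D. Davis, D. Drusvyatskiy, and M. Fazel. Average gradient outer product in kernel regression provably recovers the central subspace for multi-index models. arXiv:2605.15082, 2026.

## A Omitted proofs

*Proof of Lemma 1.* The intersections of an ellipsoid, a slab and a set $\{f>u\}$ form a class whose VC dimension is bounded in terms of $d$. By the relative VC inequalities [1, Section 5], with probability at least $1-n^{-2}$ all these sets satisfy
$$|\nu(S)-n\mu(S)|\le C\big(\sqrt{Ln\mu(S)}+L\big).\tag{7}$$
This gives (a).

For (b), condition on the inputs. Ellipsoids select at most $n^C$ subsets of them. For each subset, the squared norm is chi-square with at most $d+1$ degrees of freedom, so a union bound applies. Part (d) is Hoeffding's inequality, applied entrywise on the range of $P$.

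For (c), let $E=x+W$. Integrating (7) over $u\in[-1,1]$ gives
$$\Big|\sum_{X_i\in E}f(X_i)-n\int_Ef\,d\mu\Big|\le C\big(\sqrt{Ln\mu(E)}+L\big).$$
If $n\mu(E)$ exceeds a large multiple of $L$, this bound, (7) and (b) give the pointwise claim. Otherwise the claim follows from $|\hat f_W-\bar f_W|\le C\sqrt L$.

A maximal packing by translates of $W'/4$ centered in $B$ shows that $C/|W'|$ translates of $W'/2$ cover $B$. If $x$ lies in one of these, then $x+W$ contains it. Hence $\int d\mu(x)/\mu(x+W)\le C/|W'|$, which gives the integrated claim. □

*Proof of Lemma 4.* Extend $p$ by zero outside $B$, and put
$$\beta(x)=\operatorname*{avg}_{z\in W'}\big(f(x+z)-f(x)\big)\,p(x+z).$$
Since $p\le2$, we have $|\bar f_W-f|\ge|\beta|/2$ on $B$.

Let $\theta=\theta_a$ attain the width, and choose $z_0\in W'$ with $\theta^\top z_0\ge2w/3$. By convexity, $W'$ contains $\frac34z_0+\frac14W'$, on which $\theta^\top z\ge w/4$. By scaling, for $0<s\le1$,
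$$\operatorname*{avg}_{z\in W'}(\theta^\top z)^2\,\mathbf 1_{sW'}(z)\ge cs^{d+2}w^2.\tag{8}$$

The symmetry of $W'$ gives
$$-\int\beta fp\,dx=\frac12\operatorname*{avg}_{z\in W'}\int\big(f(x+z)-f(x)\big)^2p(x)p(x+z)\,dx.$$
Restrict the right side to $\|x-z_a\|\le1/16$ and $z\in W'/32$. By (8), $\|\beta\|_\mu\ge cw^2$. This proves the lemma when $w$ exceeds any fixed constant $w_0$.

Now let $w<w_0$, with $w_0$ small, and move the origin to $z_a$. For $x$ in the support of $\chi$ and $z\in W'$, we have $f(x+z)-f(x)=\kappa\theta^\top z$. Moreover, only the perturbation $\psi_a$ can be nonzero at $x+z$. Take $\omega=2^\ell\in(1/(2w),1/w]$. The product-to-sum formula gives
$$\int\chi(x)\cos(\omega\theta^\top x)\,p(x+z)\,dx=\frac{\epsilon\sin(\omega\theta^\top z)}{2\ell^2}\int\chi(x)\chi(x+z)\,dx+O(1/\omega).$$
Indeed, every remaining term oscillates along $\theta$ at frequency at least $\omega/2$. Their amplitudes have summable variation along each line parallel to $\theta$, so one integration by parts bounds their total.

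Multiply by $\kappa\theta^\top z$ and average over $W'$. The main term is nonnegative, and $\int\chi(x)\chi(x+z)\,dx\ge c$ for small $\|z\|$. So (8) gives
$$\int\chi(x)\cos(\omega\theta^\top x)\,\beta(x)\,dx\ge cw\ell^{-2}-Cw2^{-\ell}.$$
For small $w_0$ the first term dominates. Since $w\ge c/n$, we have $\ell\le CL$, and Cauchy–Schwarz finishes the proof. □

*Proof of Proposition 1.* Let $f_0,P_0$ be the function and projection of Section 4.1. Consider $f_\Theta(x)=f_0(\Theta x)$, for matrices with $P_0\Theta=\Theta$ in a small fixed spectral-norm ball about $P_0$. On the ball of radius $1/16$ about $z_a$, we have $f_\Theta(x)=\frac12+\kappa\theta_a^\top\Theta x$. These functions satisfy A3–A4, with $P$ the projection onto the row space of $\Theta$, and
$$c\|\Theta-\Theta'\|\le\|f_\Theta-f_{\Theta'}\|_\mu\le\sup_B|f_\Theta-f_{\Theta'}|\le\|\Theta-\Theta'\|.$$

The adversary maintains a ball of matrices consistent with all answers so far, with center $\Theta_0$ and radius $\delta$. By the volume bounds behind (1), the permitted error is always at least $c_2n^{-1/(k+2)}$ for some constant $c_2$. If $\delta$ is at most this value, the adversary answers $f_{\Theta_0}$ and keeps the ball.

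Otherwise, given $W$, choose $z\in W'$ whose length is at least half the radius of $W'$. One of the two matrices $\Theta_0\pm\frac\delta2\theta_1z^\top/\|z\|$, call it $\Theta_1$, satisfies $\|\Theta_1z\|\ge\delta\|z\|/2$. For every $\Theta$ within $\delta/4$ of $\Theta_1$,
$$\|Pz\|\ge\|\Theta z\|/2\ge\delta\|z\|/8.$$
So the first bound in (1) holds with $\rho=C/\delta$ and with $w$ replaced by $\sup_{W'}\|Pz\|$. The permitted error is therefore at least $\delta'=cn^{-1/(d+2)}\delta^q$. Since $\delta>c_2n^{-1/(k+2)}$, a small enough $c$ ensures $\delta'\le\delta/4$. The adversary answers $f_{\Theta_1}$ and keeps the ball of radius $\delta'$ about $\Theta_1$.

After $r+1$ answers, the radius is at least $cn^{-(1+q+\dots+q^r)/(d+2)}=cn^{-\alpha_r/2}$. Two functions consistent with all the answers are thus at least $cn^{-\alpha_r/2}$ apart, and $F$ is at least half that far from one of them. □
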